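# The Price of Martingale Dependence in Ultrahigh-Dimensional Sparse Regression: A Minimax Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uematsu and Tanaka (2017) proved an oracle inequality for penalized time series regression with $p$ predictors, $s$ of them relevant. Its rate exceeds $\sqrt{s\log p/T}$ by a factor $\log(pT)$. We determine how much of this loss is unavoidable when the scores $x_{tj}u_t$ are martingale differences. We assume sub-Gaussian marginals, a sparse eigenvalue condition, and $\log p\asymp T^\delta$, $s\asymp T^{\delta_0}$ with $\delta>0$ and $\delta+\delta_0<1$. At any fixed confidence level above one half, the minimax estimation and in-sample prediction errors are of order $1\wedge\sqrt s\,(\sqrt{\log p/T}+\Delta_T)$. If each score has its own filtration, then $\Delta_T=(\log p)^2/T$, even when the regressors and the errors, each taken alone, are i.i.d. Gaussian. If the scores are martingale differences in the joint filtration of the data, then $\Delta_T=(\log p)^{3/2}\sqrt{\log T}/T$. This term vanishes if, in addition, the regressors are predetermined or have i.i.d. Gaussian innovations. For separate filtrations without Gaussianity, we also find the dependence on the confidence level. At level $1-6/p$, the rate of Uematsu and Tanaka is minimax over that class whenever it is bounded.

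## 1 Introduction

With independent Gaussian observations, an $s$-sparse coefficient vector of dimension $p$ can be estimated from $T$ observations at the rate $\sqrt{s\log p/T}$. In time series econometrics, independence is commonly replaced by the assumption that the scores $x_{tj}u_t$ are martingale differences. Uematsu and Tanaka (2017), hereafter UT, analyzed folded-concave penalized regression under this assumption, with $\log p\asymp T^\delta$, $s\asymp T^{\delta_0}$ and $\delta+\delta_0<1$. For a Gaussian model they obtained an error of order
$$\log(pT)\sqrt{s\log p/T}\tag{1}$$
with probability about $1-6/p$. This tends to zero only if $3\delta+\delta_0<1$. They attribute the extra factor to leaving the independent Gaussian setting. The same factor appears in the later analysis of vector autoregressions by Masini et al. (2022). In ultrahigh dimension it is a power of $T$.

We ask whether any estimator can avoid this loss. We keep UT's scaling and the conditions on which their argument rests: sub-Gaussian marginals, a sparse eigenvalue bound, and the martingale property.

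The first part of the paper gives minimax rates, with upper and lower bounds that agree up to constants. At a fixed confidence level, (1) can be improved by putting data-driven loadings in the penalty. However, the independent rate cannot always be restored. Under UT's standing assumption, which allows a separate filtration for each score, every estimator loses a power of $T$ once $\delta>1/3$. Under the textbook assumption that $x_tu_t$ is a vector martingale difference, this happens once $\delta>1/2$. At UT's confidence level, with separate filtrations and without Gaussianity, the whole factor $\log(pT)$ is necessary as long as (1) is bounded. It enters as the logarithm of the inverse failure probability.

The second part constructs the three examples behind the lower bounds. Two of them are high-dimensional peso problems. A score drifts, the drift is offset by a possible jump, and among exponentially many predictors there are some for which the jump never comes. Those predictors look exactly like relevant ones. To our knowledge, these are the first lower bounds in which martingale dependence with light tails costs every estimator a power of $T$.

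Section 2 sets up the model. Section 3 states the results, Section 4 gives the examples, and Section 5 concludes. The Appendix contains the proofs and discusses related work.

## 2 Regression Model

We observe $(X,y)$, where
$$y=X\beta_0+u,\qquad \|\beta_0\|_0\le s.$$
The $T\times p$ matrix $X$ has rows $x_t^\top$ and columns $X_j$. Write $A=\operatorname{supp}\beta_0$, $G_j=X_j^\top u/T$ and $L=\log p$. The letter $g$ denotes a standard normal variable. Fix constants $K\ge10$ and $0<\gamma\le1/25$.

**Assumption 1.** $L\asymp T^\delta$ and $2\le s\asymp T^{\delta_0}$, where $\delta>0$, $\delta_0\ge0$ and $\delta+\delta_0<1$. The integer $m$ satisfies $2s\le m\le T/(50L)$.

**Assumption 2.** $E\exp(x_{tj}^2/K^2)\le2$ and $E\exp(u_t^2/K^2)\le2$ for all $t,j$.

**Assumption 3.** The event $\mathcal E=\{\|Xv\|_2^2\ge\gamma T\|v\|_2^2\text{ whenever }\|v\|_0\le m\}$ has probability at least $1-e^{-T/20}$.

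Assumptions 1 and 3 correspond to UT's Assumptions 5 and 4. The numerical constants serve only to make room for the examples. All statements are for sufficiently large $T$. The constants $c,C$ may change from line to line and do not depend on $T$ or on the particular model.

Let $\mathcal F_t=\sigma(x_r,u_r:r\le t)$. We consider three martingale conditions, in increasing order of strength.

- **(M1) Separate filtrations.** For each $j$, the sequence $\{x_{tj}u_t\}_t$ is a martingale difference in some filtration, which may depend on $j$.
- **(M2) Joint filtration.** $E[x_tu_t\mid\mathcal F_{t-1}]=0$.
- **(M3) Predetermined regressors.** $E[u_t\mid x_t,\mathcal F_{t-1}]=0$.

UT's standing assumption is (M1), and their column-by-column argument needs no more. The filtration displayed in the proof of their Lemma 5 corresponds to (M3). We also consider an optional condition on the regressors alone.

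- **(N) Gaussian innovations.** $x_t=\bar x_t+\Sigma^{1/2}z_t$, where the $z_t$ are i.i.d. $N(0,I_p)$, the vector $\bar x_t$ is a function of $x_1,\dots,x_{t-1}$, and $\Sigma$ is a nonrandom positive definite matrix with $\Sigma_{jj}\le K^2$.

Condition (N) contains the design $X=R_X^{1/2}Z_X\Sigma_X^{1/2}$ of UT's Assumption 6. It does not restrict how $u$ depends on the $z_t$.

A *model* is a pair $(\beta_0,P)$, where $P$ is the law of $(X,y)$. Let $\mathcal M_i$ be the class of models satisfying Assumptions 2 and 3 and (M$i$). Let $\mathcal M_i^N$ be the subclass that also satisfies (N). The minimax error at confidence $1-\eta$ is
$$R_T(\eta,\mathcal M)=\inf\Big\{r:\ \inf_{\hat\beta}\sup_{(\beta_0,P)\in\mathcal M}P(\|\hat\beta-\beta_0\|_2>r)\le\eta\Big\}.$$

For the upper bounds we use UT's estimator with a separate penalty level for each predictor:
$$\hat\beta\in\mathop{\arg\min}_{\|\beta\|_0\le m-s}\ (2T)^{-1}\|y-X\beta\|_2^2+\sum_{j=1}^pp_{\lambda_j}(|\beta_j|).\tag{2}$$

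**Assumption 4.** Each $p_\lambda$ is nonnegative and $\lambda$-Lipschitz, with $p_\lambda(0)=0$. For a constant $0\le\mu<2\gamma$, we have $\lambda v\le p_\lambda(v)+\mu v^2/2$ for all $v\ge0$.

The inequality holds with $\mu=0$ for the Lasso, $\mu=1/(a-1)$ for the SCAD and $\mu=1/a$ for the MCP, where $a$ is the shape parameter.

## 3 Two Theoretical Results

The rates involve a term $\Delta_T$ that depends on the class as follows.

| Martingale condition | $\Delta_T$ for $\mathcal M_i$ | $\Delta_T$ for $\mathcal M_i^N$ |
|---|---|---|
| (M1) separate filtrations | $L^2/T$ | $L^2/T$ |
| (M2) joint filtration | $L^{3/2}\sqrt{\log T}/T$ | $0$ |
| (M3) predetermined | $0$ | $0$ |

### 3.1 Oracle inequality

#### 3.1.1 General result

We begin with a weighted version of UT's Theorem 1. It is deterministic, so the $\lambda_j$ may depend on the data.

**Theorem 1.** *Let Assumption 4 hold. On the event $\mathcal E\cap\{|G_j|\le\lambda_j/2\text{ for all }j\}$, the estimator (2) satisfies*
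$$\gamma^{1/2}\|\hat\beta-\beta_0\|_2\le T^{-1/2}\|X(\hat\beta-\beta_0)\|_2\le\frac{6\gamma^{1/2}\|\lambda_A\|_2}{2\gamma-\mu}.$$

#### 3.1.2 How large must the penalty be?

Define the loadings
$$w_j=1+\Big(T^{-1}\sum_tx_{tj}^4\Big)^{1/4}.$$
Under dependence, the largest of the $p$ loadings can diverge. Only those of the relevant predictors enter the bound of Theorem 1.

**Proposition 1.** *Let Assumption 1 hold. Uniformly over each of the six classes,*
$$\max_j|G_j|/w_j=O_p\big(\sqrt{L/T}+\Delta_T\big),\qquad\|w_A\|_2^2=O_p(s).$$

**Proposition 2.** *Let Assumption 1 hold, let $1/p\le\eta\le1/100$, and put $\ell=\log(1/\eta)$. In $\mathcal M_1$, with probability at least $1-\eta/2$,*
$$|G_j|\le C\big(w_j\sqrt{\ell L/T}+L^2/T\big)\ \text{ for all }j,\qquad\|w_A\|_2^2\le Cs\ell,$$
*where $C$ does not depend on $\eta$.*

The delicate case of Proposition 1 is $\mathcal M_2^N$. Past errors may reveal future innovations of the regressors, so those innovations need not be Gaussian given the past. The proof shows that a rounded version of $u$ reveals only $O(T)$ nats in total, and that so little information has a negligible effect on all $p$ scores at once.

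### 3.2 Minimax rates

**Theorem 2 (fixed confidence).** *Let Assumption 1 hold and fix $\eta\in(0,1/2)$. For each of the six classes $\mathcal M$,*
$$R_T(\eta,\mathcal M)\asymp1\wedge\sqrt s\,\big(\sqrt{L/T}+\Delta_T\big).$$

**Theorem 3 (high confidence).** *Let Assumption 1 hold. Uniformly over $1/p\le\eta\le1/100$,*
$$1\wedge R_T(\eta,\mathcal M_1)\asymp1\wedge\sqrt s\,\Big(\log(1/\eta)\sqrt{L/T}+L^2/T\Big).$$

*Both theorems remain true when $\|\hat\beta-\beta_0\|_2$ is replaced by the prediction loss $T^{-1/2}\|X(\hat\beta-\beta_0)\|_2$.*

Whenever these rates are below one, they are attained by (2), with any penalty satisfying Assumption 4. At $\eta=6/p$, the rate in Theorem 3 is (1), truncated at one. Substituting the orders of $L$ and $s$ gives the exact regions of consistency.

**Corollary 1.** *Let Assumption 1 hold, so that $\delta+\delta_0<1$. For fixed $\eta\in(0,1/2)$, the minimax error tends to zero*

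*(a) always, in $\mathcal M_3$, $\mathcal M_3^N$ and $\mathcal M_2^N$;*

*(b) if and only if $3\delta+\delta_0<2$, in $\mathcal M_2$;*

*(c) if and only if $4\delta+\delta_0<2$, in $\mathcal M_1$ and $\mathcal M_1^N$.*

*Moreover, $R_T(6/p,\mathcal M_1)\to0$ if and only if $3\delta+\delta_0<1$.*

UT's Assumption 6 could also be read as making $X$ and $u$ independent, although their proof does not use this. Under that reading there is no loss at fixed confidence. Indeed, $X_j^\top u$ is then $N(0,\Sigma_{jj}u^\top R_Xu)$ given $u$. The largest of these variances has mean $O(T)$ by the orthogonality of martingale differences, so $\max_j|G_j|=O_p(\sqrt{L/T})$.

## 4 Three Examples

Each example consists of a null model $(0,Q)$ and a finite family of alternatives. We write $\bar P$ for the average of the alternative laws, and TV for total variation distance. Let $\Phi_\beta$ be the regression with coefficient $\beta$ in which all $x_{tj}$ and $u_t$ are independent $N(0,1)$. Put $k=2\lfloor s/2\rfloor$. Let $\mathcal S$ be the set of $\sigma\in\{-1,0,1\}^p$ with $k/2$ entries of each sign.

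### 4.1 A spurious portfolio

UT's second application recovers an equally weighted long–short portfolio from returns. Under (M1), pure noise can imitate a zero-cost portfolio of this kind.

Let $x_{tj}=f_t+z_{tj}$, write $Z=(z_{tj})$, and set $\rho=\min\{L^2/(16T),(2k)^{-1/2}\}$. For $\sigma\in\mathcal S$, the alternative $P_\sigma$ is
$$y=\rho X\sigma+(1-k\rho^2)^{1/2}e,$$
where all entries of $f,Z,e$ are independent $N(0,1)$.

The null adds rare episodes in which the factor tracks $y$ and then crashes against it. Define $b$ by $P(|g|>b)=p^{-1/4}$, and let $\kappa=E[g^2\mid|g|>b]$. For $1\le\tau\le T$, define a law $D_\tau$ as follows. The matrix $Z$ is standard normal and independent of everything else. Given a fair sign $\epsilon$, the pairs $(f_t,y_t)$ are independent over $t$, and

- for $t<\tau$, the pair is standard bivariate normal with correlation $\epsilon\rho$;
- $y_\tau$ has the law of $g$ given $|g|>b$, and $f_\tau=-\epsilon y_\tau$;
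- for $t>\tau$, the pair is $N(0,I_2)$.

Set
$$M_t=\frac kp\Big(1+\frac\rho\kappa\Big)^{T+1-t},\qquad a_t=M_t-M_{t+1},\qquad a=\sum_{t=1}^Ta_t,\qquad\varepsilon=p^{1/4}a.$$
The function $h(v)=p^{1/4}\sum_ta_t1\{|v_t|>b\}$ takes values in $[0,\varepsilon]$ and has mean $a$ under $N(0,I_T)$. Let $F$ be the law under which $Z,f,y$ are independent, $Z$ is standard normal, and each of $f,y$ has density $(\varepsilon-h)/(\varepsilon-a)$ relative to $N(0,I_T)$. The null law is
$$Q=\frac{\bar P+\sum_\tau a_\tau D_\tau+(\varepsilon-a)F}{1+\varepsilon}.\tag{3}$$
The crashes restore the martingale property, and $F$ restores the Gaussian laws of $X$ and $y$.

**Proposition 3.** *Under Assumption 1, the models $(0,Q)$ and $(\rho\sigma,P_\sigma)$ belong to $\mathcal M_1^N$. In each of them the $x_t$ are i.i.d. $N(0,I+\mathbf 1\mathbf 1^\top)$, and the $u_t$ are i.i.d. normal. Moreover, $\mathrm{TV}(Q,\bar P)\le sp^{-1/2}$.*

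Up to a scalar normalization, $X$ and $u$ therefore each have the form required by UT's Assumption 6, with $R_X=R_u=I$.

### 4.2 Predictors that escape every jump

Under (M2) the whole cross section is in the filtration, and it would reveal which component of (3) is in force. We therefore let the jumps occur in the sample, to other predictors.

Let the $y_t$ be i.i.d. $N(0,1)$. Define $b_0$ and $b_1$ by $P(|g|>b_0)=L/(4T)$ and $P(g>b_1)=p^{-1/8}$, and put $\kappa=E[g\mid g>b_1]$. Let $I=[-\sqrt{L/8},\sqrt{L/8}]$. For $0<q_0\le1/2$, set
$$q(v)=q_01\{v\in I,\ |v|>b_0\},\qquad\rho=\frac{\kappa E[q(g)|g|]}{E[(1-q(g))g^21_I(g)]}.\tag{4}$$
Take the largest $q_0\le1/2$ for which $s\rho^2\le1/4$.

We use four laws for $x_{tj}$ given $y_t=v$, written as densities relative to $N(0,1)$:

- $h_v^0$ is the density of $N(\rho v,1-\rho^2)$;
- $h_v^*$ is the density of $-\operatorname{sgn}(v)g$ given $g>b_1$;
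- $h_v=(1-q(v))h_v^0+q(v)h_v^*$ for $v\in I$, and $h_v=1$ otherwise;
- $o_v=(1-\pi h_v)/(1-\pi)$, where $\pi=p^{-1/4}$.

Independently of $y$ and of one another, columns are *exposed* with probability $\pi$ and *ordinary* otherwise. Given $y$ and these types, all entries of $X$ are independent. Under $Q$, exposed columns use $h_{y_t}$ and ordinary columns use $o_{y_t}$.

For the alternatives, take $s$ disjoint blocks of $\lfloor p/s\rfloor$ columns, and let $S$ contain one column from each block. Under $P_S$, the columns in $S$ use $h^0_{y_t}$ and the others are as under $Q$. Put $\beta_S=\rho\mathbf 1_S/\{1+(s-1)\rho^2\}$.

**Proposition 4.** *Under Assumption 1, the models $(0,Q)$ and $(\beta_S,P_S)$ belong to $\mathcal M_2$. In each of them $(x_t,u_t)$ is strictly stationary, and at each date it is jointly normal with $u_t$ independent of $x_t$. Moreover, $\mathrm{TV}(Q,\bar P)\to0$ and*
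$$\|\beta_S\|_2\asymp1\wedge\sqrt s\,L^{3/2}\sqrt{\log T}/T.$$

In these two examples every nonzero coefficient has size of order $\Delta_T\wedge s^{-1/2}$. Such coefficients cannot be distinguished from $\beta_0=0$ by any test, so they cannot be selected consistently either.

### 4.3 A rare volatile regime

Let $1/p\le\eta\le1/100$, $\ell=\log(1/\eta)$ and $a=\sqrt\ell$. For a small absolute constant $c_0\le1$, put
$$\rho=c_0\min\{a\sqrt{L/T},\,1/(a\sqrt k)\},\qquad\beta_\sigma=\frac{a\rho}{1+k\rho^2}\,\sigma\quad(\sigma\in\mathcal S).$$
Let $P'_\sigma$ be the law of
$$y_t=a\epsilon_t,\qquad x_{tj}=af_t+z_{tj}+\rho\sigma_j\epsilon_t.$$
Here the $\epsilon_t$ are fair signs, the $z_{tj}$ are $N(0,1)$, the $f_t$ have density proportional to $(1-v^2)^4$ on $[-1,1]$, and all are independent. The alternatives are
$$P_\sigma=(1-20\eta)\Phi_{\beta_\sigma}+20\eta P'_\sigma.$$
The volatile regime costs a factor $\sqrt\ell$ twice. The errors are larger by that factor, and the common component $af_t$ hides a larger drift within each column.

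**Proposition 5.** *Under Assumption 1, the models $(\beta_\sigma,P_\sigma)$ belong to $\mathcal M_1$ and satisfy $\|\beta_\sigma\|_2\asymp1\wedge\ell\sqrt{sL/T}$. There is a model $(0,Q)\in\mathcal M_1$ with $1-\mathrm{TV}(Q,\bar P)\ge6\eta$.*

## 5 Conclusion

We have found the minimax rates at fixed confidence under three martingale conditions, with and without Gaussian innovations. They improve on UT's rate, but in three of the six classes they are polynomially slower than the independent rate when $\delta$ is large enough. In the largest class, the factor $\log(pT)$ is exactly the cost of a failure probability of order $1/p$.

The results have three limits. The dependence on the confidence level is settled only for $\mathcal M_1$, so we do not claim that (1) is optimal within UT's Gaussian model. The examples use latent states that last for the whole sample, so they say nothing about rapidly mixing processes. Finally, (2) keeps UT's cardinality constraint, and we make no claim about computation.

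## Appendix

### A.1 Lemma for Propositions 1 and 2

**Lemma 1.** *For each $j\le p$, let $\{\xi_{tj}\}_t$ be adapted to a filtration that may depend on $j$, with $E\xi_{tj}^2\le C$. Write $E_{t-1}$ for the corresponding conditional expectation, and let $S_j=\sum_t(\xi_{tj}-E_{t-1}\xi_{tj})$. Suppose that either*

*(a) $E_{t-1}\xi_{tj}=0$, $B=1$ and $V_j=\sum_t(\xi_{tj}^2+E_{t-1}\xi_{tj}^2)$; or*

*(b) $|\xi_{tj}|\le B/2$ for some $B\ge1$, and $V_j=\sum_t\xi_{tj}^2$.*

*Then, with probability at least $1-p^{-2}$, we have $|S_j|\le6\sqrt{LV_j}+5BL$ for all $j$.*

**Proof.** In case (a), use $e^{v-v^2/2}\le1+v+v^2/2$ for real $v$. In case (b), use $e^{v-v^2}\le1+v$ for $|v|\le1/2$. Iterated conditioning gives $E\exp(\pm\theta S_j-\theta^2V_j)\le1$ for $0<\theta\le1/B$.

Apply Markov's inequality and a union bound. Outside an event of probability $2(T+1)p^{-3}+CTp4^{-T}\le p^{-2}$, we have $V_j\le4^T$ and
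$$|S_j|\le\theta V_j+4L/\theta$$
for all $j$ and all $\theta\in\{2^{-i}/B:0\le i\le T\}$. If $V_j\le B^2L$, take $\theta=1/B$. Otherwise take a grid point between $\sqrt{L/V_j}$ and $2\sqrt{L/V_j}$. $\square$

### A.2 Lemmas for Propositions 3–5

Call a law on $T\times m$ matrices *regular* if some fixed set of at least $3T/4$ rows forms a matrix $M+WD$. Here $M$ is nonrandom, $W$ is standard normal, and $D$ is nonrandom and diagonal with $D_{ii}^2\ge3/4$.

**Lemma 2.** *Let $P$ be a finite measure. Suppose that, for every set $J$ of $m$ columns, the marginal of $X_J$ is at most $2^m$ times a mixture of regular laws. Then $P(\mathcal E^c)\le e^{-T/15}$.*

**Proof.** Under a regular law, project $M+WD$ on the orthogonal complement of the column space of $M$. This leaves $W'D$, where $W'$ is an $n\times m$ standard normal matrix with $n\ge T/2$. Its smallest singular value is below $\sqrt n-\sqrt m-r$ with probability at most $e^{-r^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Since $m=o(T)$, it is at least $\sqrt T/4$ except with probability $e^{-T/10}$. In that case $\|X_Jv\|_2^2\ge(3/64)T\|v\|_2^2\ge\gamma T\|v\|_2^2$. Hence $P(\mathcal E^c)\le(2p)^me^{-T/10}\le e^{-T/15}$. $\square$

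**Lemma 3.** *Let $\psi$ be the density of $x=af+z$, with $a$, $f=f_t$ and $z=z_{tj}$ as in Section 4.3. For $|\rho|\le1$,*
$$\int\psi(v-\rho)^2/\psi(v)\,dv\le1+C\rho^2/a^2.$$

**Proof.** By symmetry, take $\rho>0$. Let $\Lambda_r(v)=\psi(v-r)/\psi(v)$ and $\zeta=\psi'/\psi$. Then
$$\Lambda_r(x)=E[e^{rz-r^2/2}\mid x],\qquad\zeta(x)=a^{-1}E[-8f/(1-f^2)\mid x].$$
Jensen's inequality gives $E\Lambda_r(x)^3\le e^{3r^2}$ and $E\zeta(x)^4\le Ca^{-4}$. Two applications of the Cauchy–Schwarz inequality yield
$$\int\frac{\{\psi(v-\rho)-\psi(v)\}^2}{\psi(v)}dv\le\rho\int_0^\rho\!\!\int\zeta(v-r)^2\Lambda_r(v)\psi(v-r)\,dv\,dr\le\rho\int_0^\rho(E\zeta^4\,E\Lambda_r^3)^{1/2}dr.$$
The right side is at most $C\rho^2/a^2$. $\square$

### A.3 Proofs of Theorems 1–3

**Proof of Theorem 1.** Put $d=\hat\beta-\beta_0$ and $D^2=\|Xd\|_2^2/T$. Comparing the objective at $\hat\beta$ and at $\beta_0$ gives
$$\frac{D^2}2\le\frac32\sum_{j\in A}\lambda_j|d_j|+\sum_{j\notin A}\Big\{\frac{\lambda_j|d_j|}2-p_{\lambda_j}(|d_j|)\Big\}\le\frac32\|\lambda_A\|_2\|d\|_2+\frac\mu4\|d\|_2^2.$$
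Since $\|d\|_0\le m$, we have $\|d\|_2\le D/\sqrt\gamma$ on $\mathcal E$. Substitute this and solve for $D$. $\square$

**Proof of Theorems 2 and 3.**

*Step 1: upper bounds.* For Theorem 2, apply Theorem 1 and Proposition 1 with $\lambda_j=Cw_j(\sqrt{L/T}+\Delta_T)$, where $C$ depends on $\eta$. A bound of order one is attained by least squares over $s$-sparse vectors, which satisfies $\|X(\hat\beta-\beta_0)\|_2\le2\|u\|_2=O_p(\sqrt T)$.

For Theorem 3, apply Theorem 1 and Proposition 2 with $\lambda_j=C(w_j\sqrt{\ell L/T}+L^2/T)$, and note that $e^{-T/20}\le\eta/2$. All these bounds cover both losses.

*Step 2: the independent rate.* The models $(\beta,\Phi_\beta)$ with $s$-sparse $\beta$ belong to all six classes, by Lemma 2. The Varshamov–Gilbert bound provides $e^{csL}$ binary $s$-sparse vectors at mutual Hamming distance at least $s/2$. Multiply them by $c'\sqrt{L/T}$. Since $\mathrm{KL}(\Phi_\beta\|\Phi_0)=T\|\beta\|_2^2/2$, Fano's inequality with small $c'$ gives $R_T\ge c\sqrt{sL/T}$ for $\eta<1/2$.

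*Step 3: the examples.* Suppose that all alternatives have coefficient norm $r$, and let $r'<r/2$. Every estimator satisfies
$$Q(\|\hat\beta\|_2>r')+\bar P(\|\hat\beta\|_2\le r')\ge1-\mathrm{TV}(Q,\bar P).$$
Under an alternative, $\|\hat\beta\|_2\le r'$ implies an error larger than $r'$. Hence $R_T(\eta',\mathcal M)\ge r/2$ whenever $2\eta'<1-\mathrm{TV}(Q,\bar P)$.

Propositions 3 and 4 therefore give the lower bound $c(1\wedge\sqrt s\Delta_T)$ for every fixed $\eta<1/2$. Together with Step 2, this proves Theorem 2. Proposition 5 gives
$$R_T(2\eta,\mathcal M_1)\ge c\big(1\wedge\ell\sqrt{sL/T}\big).$$
Also, $R_T(2\eta,\mathcal M_1)\ge R_T(1/4,\mathcal M_1)\ge c(1\wedge\sqrt sL^2/T)$. These inequalities prove the lower bound of Theorem 3, even with $2\eta$ in place of $\eta$.

*Step 4: prediction loss.* Given any $\hat\beta$, let $\tilde\beta$ minimize $\|X(\beta-\hat\beta)\|_2$ over $s$-sparse $\beta$. On $\mathcal E$,
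$$\|\tilde\beta-\beta_0\|_2\le2(\gamma T)^{-1/2}\|X(\hat\beta-\beta_0)\|_2.$$
So the minimax prediction error is at least $(\sqrt\gamma/2)R_T(\eta+e^{-T/20},\mathcal M)$, and Steps 2 and 3 apply. $\square$

### A.4 Proofs of Propositions 1 and 2

We repeatedly use the Cauchy–Schwarz bound
$$\sum_tx_{tj}^2\alpha_t\le Tw_j^2\Big(T^{-1}\sum_t\alpha_t^2\Big)^{1/2}.\tag{5}$$
For a given $B$, write $x_{tj}u_t=\xi_{tj}+\xi'_{tj}$, where $\xi_{tj}=x_{tj}u_t1\{|x_{tj}u_t|\le B/2\}$. By Lemma 1(b) and (5), with probability at least $1-p^{-2}$,
$$T|G_j|\le6w_j\sqrt{LT}\Big(T^{-1}\sum_tu_t^4\Big)^{1/4}+5BL+\Omega\quad\text{for all }j,\tag{6}$$
where $\Omega=\max_j\sum_t(|\xi'_{tj}|+E_{t-1}|\xi'_{tj}|)$.

**Proof of Proposition 2.** Assumption 2 implies $E\exp(|x_{tj}u_t|/K^2)\le2$. Taking $B=CL$ with $C$ large gives $E\Omega\le2\sum_{t,j}E|\xi'_{tj}|\le p^{-2}$. Thus $\Omega\le1$ with probability at least $1-p^{-2}$.

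By Assumption 2 and Minkowski's inequality, for $q\ge1$ the variables
$$T^{-1}\sum_tu_t^4\qquad\text{and}\qquad(sT)^{-1}\sum_t\sum_{j\in A}x_{tj}^4$$
have $L_q$-norm at most $Cq^2$. Markov's inequality with $q=\log(8/\eta)$ bounds each of them by $C\ell^2$, except with probability $\eta/8$. The second bound gives $\|w_A\|_2^2\le Cs\ell$, and the first is inserted in (6). The total failure probability is at most $\eta/4+2p^{-2}\le\eta/2$. $\square$

**Proof of Proposition 1.** Proposition 2 covers (M1), as well as the bound on $w_A$ in every class.

*Case (M2).* Let $\xi_t^*=\max_j|x_{tj}u_t|$. Assumption 2 gives $E\xi_t^{*2}\le CL$. Bounding $\max_j|x_{tj}|$ and $|u_t|$ separately also gives $P(\xi_t^*>B/2)\le T^{-3}$ for $B=C\sqrt{L\log T}$. Since the filtration is common to all $j$,
$$E\Omega\le2\sum_tE[\xi_t^*1\{\xi_t^*>B/2\}]\le C\sqrt{L/T}.$$
The claim follows from (6).

*Case (M3).* Apply Lemma 1(a) to $x_{tj}u_t$ in the filtration $\mathcal F_t\vee\sigma(x_{t+1})$. By (5) with $\alpha_t=u_t^2+E_{t-1}u_t^2$, we have $\max_jV_j/w_j^2=O_p(T)$. Since $L\le\sqrt{LT}$, this suffices.

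*Case (M2) with (N).* The proof has four steps.

*Step 1: rounding.* Let $v_t=\lfloor u_t+\omega_t\rfloor$, where the $\omega_t$ are i.i.d. uniform on $[0,1)$ and independent of the data. Given the data, the variables $v_t-u_t$ are independent, centered and confined to intervals of length one. By Hoeffding's inequality, with probability at least $1-2/p$,
$$|X_j^\top(v-u)|\le\sqrt L\|X_j\|_2\le w_j\sqrt{LT}\quad\text{for all }j.$$
It remains to bound $X^\top v$.

Let $\mathcal G_t=\sigma(z_r,v_r:r\le t)$, and from now on write $E_{t-1}=E[\,\cdot\mid\mathcal G_{t-1}]$. The vectors $z_1,\dots,z_t$ and $x_1,\dots,x_t$ generate the same $\sigma$-field. Hence (M2) gives $E_{t-1}[x_tv_t]=0$. Each integer variable $v_t$ has entropy at most $E|v_t|+\log\sum_{i\in\mathbb Z}e^{-|i|}$, so $H(v)\le CT$.

*Step 2: transport.* Let $\nu_t$ be the conditional law of $z_t$ given $(\mathcal G_{t-1},v_t)$. Independence of the $z_t$ and the chain rule for mutual information give
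$$\sum_tE\,\mathrm{KL}(\nu_t\|N(0,I))=\sum_tI(z_t;v_{\le t}\mid z_{<t})\le I(z_{\le T};v)\le H(v)\le CT.$$
We use Talagrand's (1996) inequality in its triangular form (see Bogachev et al., 2005). If $z\sim\nu$, and $z^*$ is its image under the Knothe–Rosenblatt map from $\nu$ to $N(0,I)$, then $E\|z-z^*\|_2^2\le2\,\mathrm{KL}(\nu\|N(0,I))$.

This map is built from conditional distribution functions, so it is measurable in the conditioning variables. Applying it to $\nu_t$ produces a $\mathcal G_t$-measurable vector $z_t^*$ that is $N(0,I)$ given $(\mathcal G_{t-1},v_t)$. The differences $h_t=z_t-z_t^*$ satisfy $\sum_tE\|h_t\|_2^2\le CT$. Since $E_{t-1}[x_tv_t]=E_{t-1}[z_t^*v_t]=0$,
$$x_tv_t=\bar x_t(v_t-E_{t-1}v_t)+\Sigma^{1/2}z_t^*v_t+\Sigma^{1/2}(h_tv_t-E_{t-1}[h_tv_t]).\tag{7}$$

*Step 3: the last two terms of (7).* Let $S_j=\sum_t(\Sigma^{1/2}z_t^*)_jv_t$. Conditional normality gives
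$$E\exp(\pm\theta S_j-\theta^2K^2\|v\|_2^2/2)\le1.$$
Taking $\theta=\sqrt{L/T}$ and using $\|v\|_2^2=O_p(T)$ yields $\max_j|S_j|=O_p(\sqrt{LT})$.

For the third term, choose $U=C\sqrt{\log T}$ so that $E[v_t^21\{|v_t|>U\}]\le1/T$. Split $h_tv_t$ according to whether $|v_t|\le U$. Use martingale orthogonality for the first part and the Cauchy–Schwarz inequality for the second:
$$E\Big\|\sum_t(h_tv_t-E_{t-1}[h_tv_t])\Big\|_2\le(U+2)\Big(\sum_tE\|h_t\|_2^2\Big)^{1/2}\le C\sqrt{T\log T}.$$
Every vector $h$ satisfies $\|\Sigma^{1/2}h\|_\infty\le K\|h\|_2$. So the sum of the third terms is $O_p(\sqrt{LT})$ in the maximum norm.

*Step 4: the first term of (7).* Lemma 1(a) applies with
$$V_j=\sum_t\bar x_{tj}^2\alpha_t,\qquad\alpha_t=(v_t-E_{t-1}v_t)^2+\operatorname{Var}_{t-1}(v_t).$$
By Jensen's inequality, $Ee^{\alpha_t/C}\le C$. Hence $\sum_t\alpha_t^2=O_p(T)$, and $\max_t\alpha_t\le U':=C\log T$ with probability tending to one.

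Let $\zeta_t=\Sigma^{1/2}z_t$ and $\phi(r)=\min(r^4,U'r^2)$. On the last event, distinguishing whether $\zeta_{tj}^2\le\alpha_t$ gives
$$\bar x_{tj}^2\alpha_t\le2x_{tj}^2\alpha_t+2\alpha_t^2+2\phi(\zeta_{tj}).$$
For $\theta=1/(4K^2U')$,
$$Ee^{\theta\phi(\zeta_{tj})}\le1+\theta E[\zeta_{tj}^4e^{\zeta_{tj}^2/(4K^2)}]\le1+C\theta.$$
The $\zeta_{tj}$ are independent over $t$. Thus $\max_j\sum_t\phi(\zeta_{tj})\le CT+2L/\theta\le CT$ with probability at least $1-1/p$, because $L\log T=o(T)$. With (5), this gives $\max_jV_j/w_j^2=O_p(T)$. Lemma 1 completes the proof. $\square$

### A.5 Proofs of Propositions 3–5

**Proof of Proposition 3.** Since $b^2\sim L/2$, we have $\kappa\ge L/4$, and so $T\rho/\kappa\le L/4$. Therefore $a\le M_1\le kp^{-3/4}$, and $\mathrm{TV}(Q,\bar P)\le\varepsilon\le kp^{-1/2}$.

*Marginal laws.* Under $P_\sigma$ we have $X\sigma=Z\sigma$, so $y\sim N(0,I_T)$. Relative to this law, the $y$-marginals of the three terms in the numerator of (3) have densities $1$, $h$ and $\varepsilon-h$. Their sum is constant, so $y\sim N(0,I_T)$ under $Q$. The same calculation shows that $(f,Z)$ is standard normal under $Q$.

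Assumption 2 and (N) follow for every model. Assumption 3 follows from Lemma 2 after conditioning on $f$. The alternatives satisfy (M3).

*Martingale property of $Q$.* Fix $j$ and $t$, and let $\varphi$ be a bounded function of $(x_{rj},y_r)_{r<t}$. Let $E_\pm$ denote expectation when these pairs are i.i.d. centered normal with variances $2$ and $1$ and covariance $\pm\rho$. Put $\chi=(E_+\varphi-E_-\varphi)/2$. The expectation of $x_{tj}y_t\varphi$ equals

- $(k/p)\rho\chi$ under $\bar P$, because $\operatorname{Cov}(x_{tj},y_t)=\rho\sigma_j$ under $P_\sigma$;
- $\rho\chi$ under $D_\tau$ with $\tau>t$;
- $-\kappa\chi$ under $D_t$;
- $0$ under $D_\tau$ with $\tau<t$;
- $0$ under $F$, which is invariant under changing the sign of $y_t$.

Since $k/p+\sum_{\tau>t}a_\tau=M_{t+1}$ and $a_t=\rho M_{t+1}/\kappa$,
$$(1+\varepsilon)E_Q[x_{tj}y_t\varphi]=\chi(\rho M_{t+1}-\kappa a_t)=0.$$
Under the null $u=y$, so (M1) holds in the filtration generated by $(x_{rj},u_r)_{r\le t}$. $\square$

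**Proof of Proposition 4.** We have $b_0\asymp\sqrt{\log T}$ and $\kappa\asymp\sqrt L$. The normal tail outside $I$ is smaller than any power of $T$. Hence (4) gives $\rho\asymp q_0L^{3/2}\sqrt{\log T}/T$, uniformly in $q_0$. The choice of $q_0$ then gives the stated order of $\|\beta_S\|_2$.

For $v\in I$,
$$h_v^0\le(1-\rho^2)^{-1/2}e^{v^2/2}\le p^{1/8},\qquad h_v^*\le p^{1/8}.$$
So $\pi h_v\le1$, and $o_v$ is a probability density.

*Marginal laws.* Given the types, the rows $(x_t,y_t)$ are i.i.d., which gives stationarity. Because $\pi h_v+(1-\pi)o_v=1$, the vector $(x_t,y_t)$ is $N(0,I_{p+1})$ under $Q$.

Under $P_S$, the coordinates of $x_t$ outside $S$ are likewise i.i.d. standard normal, and they are independent of the normal vector $(x_{tS},y_t)$. The vector $\beta_S$ is the coefficient of the linear projection of $y_t$ on $x_t$. Thus $u_t$ is normal and independent of $x_t$, with variance at most one. Assumption 2 follows.

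*Martingale property.* By (4), $E[x_{tj}y_t]=0$ in an exposed column. By the definition of $o_v$, the same holds in an ordinary column. So $E[x_tu_t\mid\text{types}]=0$ under $Q$.

Under $P_S$, this equation holds for the coordinates in $S$ by the projection property. For $j\notin S$, the variables $x_{tj}$ and $u_t$ are independent given $y_t$ and the types, and $E[u_t\mid y_t,\text{types}]$ is a constant multiple of $y_t$. So the equation holds for those coordinates too. Since the rows are independent given the types, (M2) follows.

*Sparse eigenvalues.* Except with probability $2^T\{L/(4T)\}^{T/4}\le e^{-T}$, at least $3T/4$ dates have $|y_t|\le b_0$. Condition on $y$ and the types. At those dates, each entry either has law $N(\rho y_t,1-\rho^2)$ or has density at most $(1-\pi)^{-1}$ relative to $N(0,1)$. Since $(1-\pi)^{-mT}\le2$, Lemma 2 gives $P(\mathcal E^c)\le e^{-T}+e^{-T/15}\le e^{-T/20}$.

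*Total variation.* Given $y$, the columns are i.i.d. under $Q$, with law
$$H=\pi\bigotimes_th_{y_t}+(1-\pi)\bigotimes_to_{y_t}.$$
Under $P_S$, a column in $S$ has law $H^0=\bigotimes_th^0_{y_t}$. With probability tending to one, every $y_t$ lies in $I$ and at most $L/2$ of them have $|y_t|>b_0$. For such $y$,
$$H\ge\pi2^{-L/2}H^0\ge p^{-3/4}H^0.$$
The conditional likelihood ratio of $\bar P$ to $Q$ is a product of $s$ independent block averages of $(dH^0/dH)(X_j)$. It has mean one and second moment at most
$$\big(1+p^{3/4}/\lfloor p/s\rfloor\big)^s\to1.$$
Since $y$ has the same law under $Q$ and $\bar P$, we conclude that $\mathrm{TV}(Q,\bar P)\to0$. $\square$

**Proof of Proposition 5.** Write $\beta_\sigma=b\sigma$. We have $k\rho^2\le1$ and $kb^2\le1$, and the order of $\|\beta_\sigma\|_2$ follows from the definition of $\rho$. Under $P'_\sigma$,
$$u_t=\frac{a\epsilon_t}{1+k\rho^2}-b\sum_j\sigma_jz_{tj}.$$
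The rows are i.i.d., and $E[x_{tj}u_t]=\sigma_j\{a\rho/(1+k\rho^2)-b\}=0$. Hence the mixture $P_\sigma$ satisfies (M2).

*Step 1: bounding each column's likelihood ratio.* Let $\Psi=\psi^{\otimes T}$, and let $Y$ be the uniform law on $\{-a,a\}^T$. Under $P'_\sigma$, the pair $(X_j,y)$ has density
$$\Gamma_{j,\sigma}=\prod_t\frac{\psi(x_{tj}-\rho\sigma_jy_t/a)}{\psi(x_{tj})}$$
relative to $\Psi\otimes Y$. This equals one if $\sigma_j=0$. Otherwise, by Lemma 3, its mean under $P'_\sigma$ is at most $\exp(CT\rho^2/a^2)\le p^{1/4}$, provided $c_0$ is small.

Restrict $P'_\sigma$ to the event $\{\max_j\Gamma_{j,\sigma}\le p^{1/2}\}$, and let $\nu$ be the average of these restrictions over $\sigma$. By Markov's inequality, $\nu$ has mass at least $1-kp^{-1/4}\ge0.9$. Its $(X_j,y)$-marginal has density $n_j\le1+(k/p)p^{1/2}\le2$ relative to $\Psi\otimes Y$. Its $y$-marginal has density $n\le1$ relative to $Y$.

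*Step 2: completing $\nu$ to a null law.* Define a measure $\nu'$ by giving $y$ the density $3-n(y)$ relative to $Y$. Given $y$, let the columns be independent, with densities
$$\frac{3-n_j(\cdot,y)}{3-n(y)}\le\frac32$$
relative to $\Psi$. Then $Q'=(\nu+\nu')/3$ is a probability measure under which every pair $(X_j,y)$ has law exactly $\Psi\otimes Y$. Set
$$Q=(1-20\eta)\Phi_0+20\eta Q'.$$
Under both components, $E[x_{tj}y_t\varphi]=0$ for every bounded function $\varphi$ of $(x_{rj},y_r)_{r<t}$. So $(0,Q)$ satisfies (M1). Both $Q$ and $\bar P$ dominate the measure $20\eta\nu/3$, whose mass is at least $6\eta$. Hence $1-\mathrm{TV}(Q,\bar P)\ge6\eta$.

*Step 3: Assumptions 2 and 3.* Under $P'_\sigma$ and $Q'$, each of $|x_{tj}|$ and $|u_t|$ is stochastically smaller than $2a+|g|$. As $K\ge10$ and $\eta\le1/100$, the expectations in Assumption 2 are at most
$$(1+20\eta e^{8\ell/100})Ee^{g^2/50}\le1.03\,(1+20\eta^{0.92})<2.$$
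Under $P'_\sigma$, the law of $X_J$ is regular given $(f,\epsilon)$. The product $\Psi^{\otimes m}$ is also a mixture of regular laws. Under $Q'$, the law of $X_J$ is at most one third of its average law under the $P'_\sigma$, plus $(3/2)^m\Psi^{\otimes m}$. Since $1/3+(3/2)^m\le2^m$, Lemma 2 gives Assumption 3 for $Q$ and for every $P_\sigma$. $\square$

### A.6 Related works

The independent rate is due to Raskutti et al. (2011), among others. Basu and Michailidis (2015) attain it for stable Gaussian time series, and Wong et al. (2020) obtain Lasso bounds under mixing. Closest to our setting are UT and Masini et al. (2022). For sub-Weibull innovations of order $\alpha$, the latter use a penalty of order $(\log p)^{2/\alpha}\sqrt{\log p/T}$ and note the lack of tight concentration inequalities under their assumptions. Nishiyama (2026) bounds high-dimensional score martingales through the envelope of the regressors. These time series results are upper bounds. Wang and Tsay (2023) give minimax lower bounds for vector autoregressions in which dependence reduces the sample size by a factor $\log T$.

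For independent vectors, maximal inequalities under marginal tail conditions are studied by Kuchibhotla and Chakrabortty (2022) and Chang (2026). For a single martingale, Lesigne and Volný (2001) and Fan et al. (2012) prove sharp large deviation bounds using a rare state of high volatility. Section 4.3 borrows that device. Su and Sun (2026) disperse a jump across many columns to obtain lower bounds in the martingale central limit theorem. Those results concern sums, whereas Theorems 2 and 3 apply to every estimator. A drift offset by an unobserved jump is the peso problem of Krasker (1980). For minimax theory at a given confidence level, see Ma et al. (2024).

Data-driven penalty loadings appear in Belloni et al. (2012) and, for martingales, in Hansen et al. (2015). Lemma 1 uses standard exponential supermartingales; see Delyon (2009) and Fan et al. (2015). The use of mutual information to control the effect of data-dependent choices follows Russo and Zou (2016).
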